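\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\numberwithin{equation}{section}

\begin{document}
\title{Sampling high dimensional Bayesian shrinkage posteriors\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian group lasso, sparse group lasso and fused lasso are meant for regressions in which the number of predictors, $p$, is much larger than the sample size, $n$. Yet the known bounds on the cost of sampling their posteriors grow like a high power of $p$. We show that the cost can be made nearly linear in $p$, with no assumption on the design or the response. To the two-block Gibbs sampler (2BG) of Jin and Tan (2019) we add a sandwich step that involves only a core of about $n^2$ predictors, chosen from the design alone. For all three models and every dataset, the resulting chain converges from $\beta=0$ in polylogarithmically many iterations. It yields a posterior draw, to any prescribed accuracy in total variation, in $np+\mathrm{poly}(n)$ operations up to logarithmic factors. The term $np$ is optimal, and so is the order $n^2$ among cores that do not depend on the response. In contrast, we prove that Hamiltonian Monte Carlo (HMC) in the usual parameterization needs at least of order $p/n$ iterations on every dataset, whatever its step size and mass matrix.
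\end{abstract}

\section{Introduction}

A Bayesian shrinkage model for linear regression places a continuous prior, concentrated near zero, on the coefficient vector $\beta\in\mathbb{R}^p$. When the predictors are grouped or ordered, common choices are the Bayesian group lasso, sparse group lasso and fused lasso (Kyung et al., 2010; Xu and Ghosh, 2015). Their posteriors are explored by Markov chain Monte Carlo (MCMC). The basic computational question is how the cost grows with $p$.

Building on Rajaratnam et al.\ (2019), Jin and Tan (2019) developed two-block Gibbs samplers (2BG) for these three models and proved them geometrically ergodic. In their experiments the mixing of 2BG improved as $p/n$ became large, while that of Hamiltonian Monte Carlo (HMC) deteriorated. They left three problems open: to analyze convergence as the dimension grows, to design a good sandwich step for 2BG, and to compare 2BG with HMC in theory.

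The quantitative results obtained since then are far from the behavior seen in those experiments. The closest is that of Lee and Zhang (2024), who bound the mixing time of 2BG for the ordinary Bayesian lasso by $O(p^2(p\log p+n\log n)^2)$ iterations from a warm start. Cui and Qin (2025) give polynomial bounds for other log-concave likelihoods. An iteration of 2BG costs $O(n^2p)$ operations with the method of Bhattacharya et al.\ (2016). Bounds for general log-concave or composite targets also involve a positive power of $p$ in the number of iterations (Lov\'asz and Vempala, 2006; Lee et al., 2021; Liu and Tong, 2026). Provably fast samplers for spike-and-slab priors rely on assumptions about the design (Montanari and Wu, 2024; Kumar et al., 2025).

We prove that, up to logarithmic factors, $p$ need only enter through the cost of reading the data. Every design has a \emph{core} of about $n^2$ predictors such that, once their latent scales are integrated out, 2BG converges in polylogarithmically many iterations for every response (Theorem~\ref{thm:mix}). Integrating them out is a sandwich step in the sense of Hobert and Marchev (2008). Both the search for the core and the iterations can be carried out in nearly linear time, apart from a term polynomial in $n$ (Theorem~\ref{thm:time}). To our knowledge, no sampler with this guarantee was known even for the ordinary Bayesian lasso. We also show that the core cannot be made substantially smaller without looking at the response (Proposition~\ref{prop:sharp}), and that HMC is slow on every wide dataset (Theorem~\ref{thm:hmc}).

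The reason a small core suffices is as follows. Because the prior is scaled by the unknown $\sigma$, the standardized residual has squared length of order $n$, however large the response. It can therefore pull hard only on predictors whose leverage is at least of order $1/n$, and there are about $n^2$ of these. We show that the posterior of the remaining scales is strongly log-concave in suitable coordinates, on a convex set that the chain almost never leaves. This leads to contraction of relative entropy.

Several ingredients come from earlier work. The reweighting that defines the core adapts ideas of Cohen et al.\ (2015) and Cohen and Peng (2015). The convexity argument rests on the variance inequality behind the (B) theorem of Cordero-Erausquin et al.\ (2004), a theorem that Eskenazis et al.\ (2018) extended to Gaussian mixtures. Barthe and Klartag (2019) used Gaussian mixtures to bound the Poincar\'e constant of \emph{even} log-concave perturbations of the Laplace law, which in regression corresponds to a zero response. Transport arguments for entropy contraction of Gibbs samplers appear in Ascolani et al.\ (2024). Collapsing is classical (Liu et al., 1994); Chin et al.\ (2026) use it differently, to update a global shrinkage parameter.

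Section~\ref{sec:models} puts the three models in a common form. Section~\ref{sec:fast} presents the new sampler and the main theorems, and section~\ref{sec:hmc} treats HMC. Limitations are discussed in section~\ref{sec:disc}. All proofs are in section~\ref{sec:supp}.

\section{Bayesian Shrinkage Models and the Two-block Gibbs Sampler}
\label{sec:models}

\subsection{The Three Models}

Let $Y\mid\beta,\sigma^2\sim\mathcal{N}_n(X\beta,\sigma^2I)$ and $\sigma^2\sim\text{Inverse-Gamma}(\alpha,\xi)$, where $\alpha,\xi\ge0$. We assume only that $2\xi+\|Y\|^2>0$, so that the posterior is proper. Given penalty parameters $\lambda_1,\lambda_2>0$, put
\[
\theta=\lambda_1\beta/\sigma,\qquad \rho=1/\sigma,\qquad \gamma=\lambda_2/\lambda_1,\qquad N=n+2\alpha .
\]
From now on $X$ denotes the design divided by $\lambda_1$, and $x_1,\dots,x_p$ are its columns. In each model $\theta$ is a priori independent of $\sigma$, with density proportional to $\exp(-\sum_k z_k)$, where $z_k=\|B_k\theta\|$ is a Euclidean norm. The \emph{terms} $B_k\theta$ are the following.
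\begin{itemize}
\item \textbf{The Bayesian group lasso:} the subvectors $\theta_G$, as $G$ runs over a partition of $\{1,\dots,p\}$ into groups. Singleton groups give the Bayesian lasso. Here we set $\gamma=1$.
\item \textbf{The Bayesian sparse group lasso:} the subvectors $\theta_G$ and the scalars $\gamma\theta_j$.
\item \textbf{The Bayesian fused lasso:} the scalars $\theta_j$ and the differences $\gamma(\theta_{j+1}-\theta_j)$. Here the groups are taken to be singletons.
\end{itemize}
We call the first two the \emph{group models}. Let $m$ be the largest group size, $\cI_k$ the set of coordinates that appear in term $k$, and $k(j)$ the index of the term $\theta_G$ with $j\in G$. The posterior of $u=(\theta,\rho)$ is the log-concave density
\begin{equation}\label{post}
\pi(u)\propto\rho^{N-1}\exp\Big\{-\xi\rho^2-\tfrac12\|\rho Y-X\theta\|^2-\sum_k z_k\Big\},\qquad\rho>0 .
\end{equation}
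Throughout, $c$ and $C$ are positive constants that depend only on $m$ and $\gamma$ and may change from line to line.

\subsection{The Two-block Gibbs Sampler}

The identity
\begin{equation}\label{mixture}
\int_0^\infty e^{-z^2/(2\tau^2)-\tau^2/2}\,d\tau=\sqrt{\pi/2}\;e^{-z},\qquad z\ge0,
\end{equation}
attaches a latent scale $\tau_k$ to each term. The joint density of $(u,\tau)$, also written $\pi$, is \eqref{post} with $z_k$ replaced by $(z_k^2/\tau_k^2+\tau_k^2)/2$. The 2BG alternately draws $\tau\mid u$ and $u\mid\tau$. Write
\[
Q=\sum_k\tau_k^{-2}B_k^TB_k,\qquad \Sigma=Q^{-1},\qquad K=I+X\Sigma X^T,\qquad h=\rho X^TK^{-1}Y .
\]

\begin{lemma}\label{lem:cond}
(a) Given $u$, the $\tau_k$ are independent, $\E(\tau_k^2\mid u)=1+z_k$, and for $t>0$,
\[
P(\tau_k\le t\mid u)\le t,\qquad P(\tau_k^2>2z_k+3t\mid u)\le2e^{-t}.
\]
(b) Given $\tau$, we have $\rho^2(2\xi+Y^TK^{-1}Y)\sim\chi^2_N$, and $\theta\mid\rho,\tau\sim\mathcal{N}_p(\Sigma h,\ \Sigma-\Sigma X^TK^{-1}X\Sigma)$.
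\end{lemma}

\section{Fast MCMC for Every Dataset}
\label{sec:fast}

Fix an accuracy $\varepsilon\in(0,1/2)$. With $\kappa=2+\|X\|_F$, define
\[
L=C_0\log\frac{2pN\kappa}{\varepsilon},\qquad
r=\begin{cases}1&\text{in the group models,}\\ \lceil L^2\rceil&\text{in the fused model,}\end{cases}\qquad
\eta=\frac{c_0}{NLr^2}.
\]
The constant $c_0\le1$ is small and $C_0$ is large. Both depend only on $m$ and $\gamma$.

\subsection{The Core}

It is not enough to select the predictors of high leverage, because setting them aside can raise the leverage of the others. We therefore use weights $w\in(0,1]^p$. Let
\begin{equation}\label{fixed}
\ell_j(w)=x_j^T\big(I+X\diag(w)X^T\big)^{-1}x_j,\qquad
F_j(w)=\min\big\{1,\ (\eta/\ell_j(w))^{1-1/L}\big\},
\end{equation}
with $F_j=1$ if $x_j=0$. We show in section~\ref{sec:core} that $F$ has a unique fixed point $w^*$. Put $\ell_j=\ell_j(w^*)$, and let the set $\cH$ of \emph{heavy} predictors be any set with
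\begin{equation}\label{heavy}
\{j:\ell_j>16\eta\}\subseteq\cH\subseteq\{j:\ell_j\ge\eta\}.
\end{equation}
In the group models, the \emph{core} $S$ is the union of the groups that meet $\cH$. In the fused model, it is the set of indices within distance $4r$ of $\cH$. Let $\cC=\{k:\cI_k\subseteq S\}$ be the core terms and $\cR$ the remaining terms. None of these sets depends on $Y$.

\subsection{The Sandwich Sampler}

One iteration of the \emph{sandwich sampler} is
\begin{equation}\label{sandwich}
\tau\sim\pi(\tau\mid u),\qquad\text{then}\quad \tau_\cC\sim\pi(\tau_\cC\mid\tau_\cR),\qquad\text{then}\quad u\sim\pi(u\mid\tau).
\end{equation}
Without the middle step this is 2BG. The last two steps together draw $u$ from $\pi(u\mid\tau_\cR)$, so the chain is reversible with respect to the exact posterior.

\begin{theorem}\label{thm:mix}
For each of the three models and every dataset $(X,Y)$, the following hold.
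\begin{enumerate}
\item[(a)] The core has at most $CnNL$ predictors in the group models, and at most $CnNL^7$ in the fused model.
\item[(b)] Start the sandwich sampler at any point with $\max_j|\theta_j|\le1$, or from any law whose density with respect to $\pi$ is at most $2$. After any number $t\ge CL^2$ of iterations, the law of $(\beta,\sigma^2)$ is within total variation distance $\varepsilon$ of the posterior.
\end{enumerate}
\end{theorem}

Given $\tau_\cR$, the coefficients outside the core are conditionally Gaussian and can be integrated out. What remains is a log-concave law in dimension $|S|+1$. This is the basis of our main result. We count arithmetic operations on real numbers, elementary functions, and uniform or normal draws at unit cost.

\begin{theorem}\label{thm:time}
For each of the three models there is a randomized algorithm that, given any dataset and any $\varepsilon\in(0,1/2)$, returns a draw of $(\beta,\sigma^2)$ whose law is within total variation distance $\varepsilon$ of the posterior. Including the construction of the core, it uses at most
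\[
C\,np\,L^5+C\,(NL)^{C'}
\]
operations, where $C'$ is a universal constant.
\end{theorem}

\begin{remark}
The order $np$ cannot be improved. Take $\xi>0$, $Y=0$ and $X=0$. Changing one entry $X_{ij}$ to a large constant concentrates the posterior of $\theta_j$ near zero. An accurate algorithm must therefore read each entry with probability bounded away from zero.
\end{remark}

\begin{remark}
In the group models, the $(|S|+1)$-dimensional law that the algorithm samples is the posterior of the same model, for a linearly transformed dataset containing only the core predictors. It is sampled $O(L^3)$ times. So any sampler for about $n^2$ predictors gives a sampler for any number of predictors.
\end{remark}

The next result shows that about $n^2$ predictors are needed. When $p$ is smaller than $n^2$ by a large polylogarithmic factor, Theorem~\ref{thm:mix}(b) can fail unless the core contains every predictor.

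\begin{proposition}\label{prop:sharp}
Consider the Bayesian lasso with $\alpha=\xi=0$ and $X=(I_n,\dots,I_n)$, where $3n\le p\le n^2$. For every proper subset $S$ of the predictors there are a response $Y$ and an initial law, with density at most $2$ with respect to $\pi$, such that the chain \eqref{sandwich} with core $S$ is at total variation distance at least $1/4$ from $\pi$ for all $t\le cn^2/p$.
\end{proposition}

\section{Comparison with Hamiltonian Monte Carlo}
\label{sec:hmc}

Consider HMC in the coordinates $(\beta,\log\sigma)\in\mathbb{R}^d$, where $d=p+1$. The momentum may have any log-concave density on $\mathbb{R}^d$, such as a normal density with any mass matrix. Let $H$ be minus the log joint density of position and momentum. An iteration draws a fresh momentum, selects a set of at most $J$ points of a numerical trajectory that includes the current point, and moves within that set. We assume only the property by which such samplers are usually shown to be valid:
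\begin{quote}
in stationarity, given the selected set, both the old and the new point have law proportional to $e^{-H}$ on that set.
\end{quote}
This holds with $J=2$ for Metropolis-adjusted HMC with any step size and any number of leapfrog steps. It holds for the No-U-Turn sampler as formalized by Durmus et al.\ (2023), with $J$ the largest allowed tree size. We also allow exact dynamics that preserve both $H$ and the joint law, and then set $J=1$.

\begin{theorem}\label{thm:hmc}
For each of the three models and every dataset, the stationary lag-one autocorrelation of $\log\sigma^2$ under such a sampler is at least
\[
1-N\big(\sqrt{8d}+2\log J+2\big)^2/d^2 .
\]
If the chain is reversible and $\log J\le\sqrt d$, there is an initial law, with density at most $2$ with respect to $\pi$, from which the chain is at total variation distance at least $1/4$ from $\pi$ for all $t\le cp/N$.
\end{theorem}

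A gradient costs of order $np$ operations for a dense design. For fixed $\alpha$, HMC thus needs at least of order $p^2$ operations from a warm start, against the nearly linear cost in Theorem~\ref{thm:time}. The obstacle is that the energy changes too little in one iteration. This mechanism was described heuristically for hierarchical models by Betancourt and Girolami (2013), and a related bound for Metropolis algorithms is due to Caracciolo et al.\ (1994).

\begin{remark}
If $x_j^T(I+XX^T)^{-1}x_j<\eta$ for all $j$, the core is empty and the sandwich sampler is 2BG itself. For fixed $\alpha$, this holds with high probability for a design with i.i.d.\ centered normal entries once $p$ exceeds $n^2$ by a polylogarithmic factor. On such designs, and for every response, 2BG converges in $O(L^2)$ iterations from the same initial law from which HMC needs at least $cp/N$.
\end{remark}

\section{Discussion}
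\label{sec:disc}

For these three models, any serious slowness of 2BG can be removed by treating about $n^2$ predictors separately, and those predictors can be found before the response is observed. When $p$ exceeds a fixed power of $n$, this determines the cost of posterior sampling up to logarithmic factors.

The results are statements about complexity, and they have limits. We have not optimized the exponent $C'$, which comes from general-purpose tools and is large. For $p$ below about $n^2$ the core may contain every predictor, and then nothing is gained. The constants depend on the group size and on $\lambda_2/\lambda_1$, and the proof uses the scaling of the prior by an unknown $\sigma$. Theorem~\ref{thm:hmc} does not cover position-dependent mass matrices or other parameterizations, such as $(\theta,\rho)$. Proposition~\ref{prop:sharp} leaves open whether a core that depends on the response can have size nearly linear in $n$.

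\section{Supplementary Materials: Proofs}
\label{sec:supp}

\subsection{Conventions and Background}

A quantity is \emph{negligible} if it is at most $C(pN\kappa L)^Ce^{-cL}$, with constants that do not depend on $C_0$. Sums of polynomially many negligible quantities are negligible. We fix $c_0$ first, then a constant $A$ in Lemma~\ref{lem:upper}, and $C_0$ last. Taking $C_0$ large makes each negligible quantity below smaller than $\varepsilon(pN\kappa L)^{-10}$. It also ensures that $L$ exceeds any given constant and that $\kappa^2/\eta\le e^L$.

We use the following known results.
\begin{enumerate}
\item[(F1)] Call a law $P$ on a Euclidean space \emph{strongly log-concave} if its density is $e^{-\|x\|^2/2}$ times a log-concave function. Then $\Var f\le\E\|\nabla f\|^2$ (Brascamp and Lieb, 1976). Also $W_2^2(P',P)\le2\KL(P'\|P)$ for every $P'$, and $P(f>\E f+t)\le e^{-t^2/2}$ for $1$-Lipschitz $f$ (see Otto and Villani, 2000). If $f$ is a polynomial with $\E\nabla f=0$, then $\Var f\le\frac12\E\|\nabla f\|^2$ (Cordero-Erausquin et al., 2004; the smooth case extends by Gaussian convolution).
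\item[(F2)] For a seminorm $f$ of a log-concave vector, $P(f>Ct\,\E f)\le e^{-t}$ for $t\ge1$, with $C$ universal (Borell, 1974).
\item[(F3)] Let $P\propto e^{-W}$ on a compact convex set, with $\nabla^2W\succeq\lambda I$. Let $T$ be the optimal quadratic transport map from an absolutely continuous law $\nu$ on this set to $P$, and let $\nu_\delta$ be the image of $\nu$ under $(1-\delta)\mathrm{id}+\delta T$. Then, for $0\le\delta\le1$,
$\KL(\nu_\delta\|P)\le(1-\delta)\KL(\nu\|P)-\frac\lambda2\delta(1-\delta)\E_\nu\|s-T(s)\|^2$ (McCann, 1997; Otto and Villani, 2000).
\item[(F4)] If $Z_k$ are independent symmetric $n\times n$ matrices, $b>0$ and $\E e^{bZ_k}\preceq e^{D_k}$, then $P\{\lambda_{\max}(\sum Z_k)\ge t\}\le n\exp\{-bt+\lambda_{\max}(\sum D_k)\}$ (Tropp, 2012).
\item[(F5)] If $Z\in\mathbb{R}^d$ has a log-concave density $f$, then $\Var\log f(Z)\le d$ (Fradelizi et al., 2016).
\item[(F6)] Given $G\in\mathbb{R}^{n\times p}$ and $\delta\in(0,1]$, a matrix $\hat K$ with $I+GG^T\preceq\hat K\preceq e^\delta(I+GG^T)$ can be found with probability at least $1-e^{-L}$ in $O(npL)+\mathrm{poly}(n,L,1/\delta)$ operations. Indeed, the sparse embedding of Clarkson and Woodruff (2017) gives a spectral approximation within a factor $e^{\delta/6}$ with probability $9/10$, in $O(np)+\mathrm{poly}(n/\delta)$ operations. Repeat it $O(L)$ times, keep an output that is within a factor $e^{\delta/3}$ of more than half of the outputs, and multiply it by $e^{\delta/2}$.
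\item[(F7)] Let $V:\mathbb{R}^d\to\mathbb{R}\cup\{\infty\}$ be convex. Suppose $u_0$ and $R\ge2$ are known, with $V\le R$ on the ball of radius $1/R$ about $u_0$ and $V(u)\ge\|u-u_0\|/R-R$ everywhere. Then the law proportional to $e^{-V}$ can be sampled within total variation $\delta$ using $\mathrm{poly}(d,\log R,\log(1/\delta))$ operations and evaluations of $V$. This combines convex minimization and rounding (Gr\"otschel et al., 1988) with hit-and-run (Lov\'asz and Vempala, 2006, 2007).
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Given $u$, the density of $\tau_k$ is an increasing multiple of the half-normal density, so $P(\tau_k\le t\mid u)\le t$. By \eqref{mixture},
\[
\E(e^{b\tau_k^2/2}\mid u)=(1-b)^{-1/2}\exp\{z_k(1-\sqrt{1-b})\},\qquad b<1 .
\]
Differentiating at $b=0$ gives the mean, and Markov's inequality with $b=3/4$ gives the upper tail. Part (b) is the usual conjugate calculation, as in Lemma~1 of Jin and Tan (2019).
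\end{proof}

Put $q=\rho^2Y^TK^{-1}Y$, $a_j=(x_j^TK^{-1}x_j)^{1/2}$ and $\zeta_k=B_k\theta/\tau_k$. Given $\tau$, $q$ is at most a $\chi^2_N$ variable. By Cauchy--Schwarz, $X\Sigma X^T\preceq K$ and $\tau_k^{-2}B_k^TB_k\preceq Q$,
\begin{equation}\label{basic}
a_j\le\kappa,\qquad |h_j|\le a_j\sqrt q,\qquad B_k\Sigma B_k^T\preceq\tau_k^2I,\qquad \tau_k^{-2}\|B_k\Sigma h\|^2\le h^T\Sigma h\le q .
\end{equation}
The density of $u$ given $\tau_\cR$ is $\exp(-\frac12\sum_{k\in\cR}\|\zeta_k\|^2)$ times a log-concave function that does not involve $\tau_\cR$. By Pr\'ekopa's theorem, $\zeta=(\zeta_k)_{k\in\cR}$ is therefore strongly log-concave given $\tau_\cR$, on the subspace in which it lies. The inequalities in (F1) apply to it with ambient gradients, since projection only shortens a gradient.

\subsection{The Size of the Core}
\label{sec:core}

In the complete metric $\max_j|\log(w_j/w_j')|$, each $\log\ell_j(\cdot)$ with $x_j\neq0$ is $1$-Lipschitz. So $F$ is a contraction with factor $1-1/L$ and has a unique fixed point $w^*$. Since $\ell_j/\eta\le\kappa^2/\eta\le e^L$, equation \eqref{fixed} gives
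\begin{equation}\label{weights}
w_j^*\ge e^{-L},\qquad w_j^*\ell_j\le e\eta,\qquad\text{and}\qquad w_j^*\ell_j\ge\eta\ \text{ whenever }\ell_j\ge\eta .
\end{equation}
With $K_*=I+X\diag(w^*)X^T$ we have $\sum_jw_j^*\ell_j=\mathrm{tr}(I-K_*^{-1})\le n$. Hence $|\cH|\le n/\eta$. Now $|S|\le m|\cH|$ in the group models and $|S|\le(8r+1)|\cH|$ in the fused model, which proves Theorem~\ref{thm:mix}(a).

\subsection{A Convex Set of Typical Scales}

Let $\psi_k=\max\{0,-\log(100\tau_k)\}$ and $M_k=\sum_{j\in\cI_k}w_j^*K_*^{-1/2}x_jx_j^TK_*^{-1/2}$. For a set $\cJ$ of terms, call $\tau_\cJ$ \emph{regular} if
\begin{enumerate}
\item[(i)] $\tau_k\ge e^{-L}$ for all $k\in\cJ$;
\item[(ii)] $\sum_{k\in\cJ}\psi_kM_k\preceq I/4$;
\item[(iii)] in the fused model, $\sum_{k\in\cJ\cap\mathcal{E}}\psi_k\le r/4$ for every run $\mathcal{E}$ of $r$ consecutive difference terms.
\end{enumerate}

\begin{lemma}\label{lem:lower}
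Given any $u$, the probability that $\tau_\cJ$ is not regular is negligible. If $\tau_\cC$ and $\tau_\cR$ are both regular, then $a_j^2\le C\eta$ for all $j\notin\cH$, with $C$ independent of $c_0$. In the fused model, every run of $r$ consecutive difference terms then contains at least $r/2$ terms with $\tau_k\ge1/300$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cond}(a), (i) fails with probability at most $2pe^{-L}$. Also $P(\psi_k>t\mid u)\le e^{-t}/100$ for $t\ge0$, so $\E(e^{b\psi_k}\mid u)\le e^{b/50}$ for $0\le b\le1/2$. Thus (iii) fails with probability at most $pe^{-r/8+r/100}$.

By \eqref{weights}, $\|M_k\|\le(m+1)e\eta$. Each coordinate appears in at most three terms, so $\sum_kM_k\preceq3I$. Take $b=\{2(m+1)e\eta\}^{-1}\ge cL$. Diagonalizing $M_k$ gives $\E(e^{b\psi_kM_k}\mid u)\preceq e^{bM_k/50}$. By (F4), (ii) fails with probability at most $ne^{-b/4+3b/50}$.

Now let both parts of $\tau$ be regular. Let $D$ be the set of coordinates that appear in some term with $\psi_k\ge1$. Terms with $\psi_k<1$ have $\tau_k\ge1/300$. Since $Q\preceq C\diag(\sum_{k:j\in\cI_k}\tau_k^{-2})$, we have $\Sigma\succeq c\,\diag(1_{j\notin D})$ with $c\le1$. Therefore
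\[
K\succeq c\Big(K_*-\sum_{j\in D}w_j^*x_jx_j^T\Big)\succeq c\,K_*^{1/2}\Big(I-\sum_k\psi_kM_k\Big)K_*^{1/2}\succeq\frac c2K_* .
\]
So $a_j^2\le C\ell_j$, and \eqref{heavy} applies. The last claim holds because the $\psi_k$ in a run sum to at most $r/2$.
\end{proof}

We next bound the scales from above. Let $P$ be either $\pi$ or, in the fused model only, $\pi(\cdot\mid\tau_\cR)$ for a regular $\tau_\cR$. In the group models call $j$ \emph{free} if $j\notin S$. In the fused model call $j$ \emph{free} if its distance to $\cH$ exceeds $r$ and, when $P$ is the conditional law, its distance to the complement of $S$ also exceeds $r$.

\begin{lemma}\label{lem:upper}
If $c_0$ is small enough, there is a constant $A\ge25$ such that $P(\tau_k^2>AL)$ is negligible for every term $k$ whose coordinates are all free.
\end{lemma}

\begin{proof}
Expectations are under $P$. Lemma~\ref{lem:cond}(b) holds under $P$, and so does part (a) for the terms that are not conditioned on. The law of $u$ is log-concave. By (F2) and Lemma~\ref{lem:cond}(a), it suffices to show that $\E z_{k(j)}\le C$ for every free $j$.

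First we need a crude bound. For a term that is not conditioned on, \eqref{basic} gives $\E(z_k^2\mid\tau)\le(m+N)\tau_k^2$. Hence $\E z_k^2\le(m+N)(1+\E z_k)$. These moments are finite, so
\begin{equation}\label{crude}
\E z_k^2\le CN^2,\qquad\E\tau_k^2\le CN .
\end{equation}

Fix a free $j$. In the group models let $\chi\in\mathbb{R}^p$ be the indicator of the group of $j$. In the fused model let $\chi_i=\max\{0,e^{-\delta|i-j|}-e^{-\delta r}\}$, where $\gamma(e^\delta-1)=1/4$. In both cases $\chi_j\ge1/2$ and $\sum_i\chi_i\le C$. The support of $\chi$ contains no heavy index and meets no term that is conditioned on. Integration by parts against the vector field $(\chi_i\theta_i)_i$ gives
\begin{equation}\label{ibp}
\E\Phi=\sum_i\chi_i+\sum_i\chi_i\,\E\{\theta_i\,x_i^T(\rho Y-X\theta)\},\qquad
\Phi=\sum_i\chi_i\theta_i\frac{\partial}{\partial\theta_i}\sum_kz_k .
\end{equation}

In the group models $\Phi\ge z_{k(j)}$, by homogeneity. In the fused model,
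\[
\Phi\ge\sum_i\chi_i|\theta_i|-\gamma\sum_{i<p}|\chi_{i+1}-\chi_i|\,|\theta_i|
\ge\frac34\sum_i\chi_i|\theta_i|-e^{-\delta r}\sum_{|i-j|\le r}|\theta_i| .
\]
By \eqref{crude}, in all models $\E\Phi\ge(2m)^{-1}\sum_i\chi_i\E z_{k(i)}$ minus a negligible quantity.

For the right side of \eqref{ibp}, Lemma~\ref{lem:cond}(b) gives
\[
\E\{\theta_i\,x_i^T(\rho Y-X\theta)\mid\rho,\tau\}=\E(\theta_i\mid\rho,\tau)\,h_i-e_i^T\Sigma X^TK^{-1}x_i ,
\]
where $e_i$ is the $i$th unit vector. As $\Sigma X^TK^{-1}X\Sigma\preceq\Sigma$, the last term is at most $a_i\Sigma_{ii}^{1/2}\le a_i\tau_{k(i)}$ in absolute value. Therefore
\[
\big|\E\{\theta_i\,x_i^T(\rho Y-X\theta)\}\big|\le\E\{a_i(\sqrt q\,z_{k(i)}+\tau_{k(i)})\}.
\]
Outside an event of negligible probability, $\tau_\cC$ and $\tau_\cR$ are regular and $q\le5NL$. Then $a_i$ and $a_i\sqrt q$ are at most $C\sqrt{c_0}$ for $i\notin\cH$, with $C$ independent of $c_0$. The exceptional event contributes a negligible amount, by $a_i\le\kappa$, \eqref{crude}, $\E q^2\le3N^2$ and H\"older's inequality. Since $\E\tau_{k(i)}\le1+\E z_{k(i)}$, the last display is at most $C\sqrt{c_0}(1+\E z_{k(i)})$ plus a negligible quantity.

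Choose $c_0$ so that $C\sqrt{c_0}\le1/(4m)$. Then \eqref{ibp} gives $\sum_i\chi_i\E z_{k(i)}\le C$, as required.
\end{proof}

Define
\[
\Omega=\{\tau_\cR:\ \tau_\cR\text{ is regular, and }\tau_k^2\le AL\text{ for all }k\in\cR\}.
\]
When $P=\pi$, all coordinates of a term in $\cR$ are free. So Lemmas~\ref{lem:lower} and~\ref{lem:upper} show that
\begin{equation}\label{mass}
\pi(\tau_\cR\notin\Omega)\ \text{ is negligible.}
\end{equation}
The next lemma says that on $\Omega$ the data pull only weakly on the terms outside the core.

\begin{lemma}\label{lem:pull}
If $c_0$ is small enough, then for all $\tau_\cR\in\Omega$ and $k\in\cR$,
\[
\|\E(\zeta_k\mid\tau_\cR)\|^2\le\frac{\tau_k^2}{12L},\qquad\text{and hence}\qquad \E(\|\zeta_k\|^2\mid\tau_\cR)\le m+\frac A{12}.
\]
\end{lemma}

\begin{proof}
The second claim follows from the first and (F1). Let $g_i=\tau_k^{-2}B_k\Sigma e_i$. Then $\E(\zeta_k\mid\rho,\tau)=\tau_k\sum_ig_ih_i$, so by \eqref{basic},
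\begin{equation}\label{flow}
\|\E(\zeta_k\mid\tau_\cR)\|\le\tau_k\sqrt N\;\E\Big(\sum_i\|g_i\|a_i\Bigm|\tau_\cR\Big).
\end{equation}
We claim that $\|g_i\|\le C$ always. We also claim that, outside an event of negligible conditional probability, $\|g_i\|$ is negligible except for at most $Cr$ indices $i$, none of them heavy. Both constants $C$ are independent of $c_0$. Given the claims, Lemma~\ref{lem:lower} bounds \eqref{flow} by $\tau_k$ times the sum of $Cr\sqrt{N\eta}=C\sqrt{c_0/L}$ and a negligible quantity, which proves the lemma.

In the group models $Q$ is diagonal. So $\|g_i\|\le\max(1,1/\gamma)$, and $g_i=0$ unless $i\in\cI_k$. The set $\cI_k$ has at most $m$ elements and contains no heavy index.

In the fused model, regard $\{1,\dots,p\}$ as an electrical network. Site $l$ is joined to the ground by a conductance $\tau_{k(l)}^{-2}$. Neighboring sites are joined by a conductance $\gamma^2\tau_{k'}^{-2}$, where $k'$ is their difference term. Then $\Sigma e_i$ is the vector of potentials when a unit current enters at $i$, and $|g_i|$ is at most $\max(1,1/\gamma)$ times the current through the conductor of term $k$. Current flows away from $i$ and is divided at each site between the ground and the rest of the path. Every current is thus at most $1$, which gives the first claim.

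Call a site \emph{controlled} if it lies outside $S$ or is free for $\pi(\cdot\mid\tau_\cR)$. By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, outside an event of negligible probability $\tau_\cC$ is regular and every controlled site has ground conductance at least $1/(AL)$. Pick $j\in\cI_k\setminus S$. No index within distance $4r$ of $j$ is heavy, so it remains to treat $|i-j|>4r$. By symmetry let $i>j+4r$.

There are $r+1$ consecutive controlled sites strictly between $j$ and $i$. This is clear if $j+1,\dots,j+r+1$ all lie outside $S$. Otherwise let $j'$ be the first of them in $S$. The heavy index nearest to $j'$ is then $j'+4r$, all sites from $j'$ to $j'+4r$ lie in $S$, and the sites $j'+r,\dots,j'+2r$ are free.

By Lemma~\ref{lem:lower}, at least $r/2$ of the $r$ links in this stretch have conductance at most $(300\gamma)^2$. The effective conductance to ground through a link is at most that of the link itself. So each of these links carries at most a fraction $1-c/(AL)$ of the current that reaches its right end. The current that crosses the whole stretch is at most $e^{-cr/(AL)}$, which is negligible as $r\ge L^2$. It bounds the current through the conductor of term $k$.
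\end{proof}

\begin{lemma}\label{lem:stay}
Let $\tau_\cR\in\Omega$. Draw $u\sim\pi(u\mid\tau_\cR)$ and then $\tau'_\cR\sim\pi(\tau_\cR\mid u)$. The probability that $\tau'_\cR\notin\Omega$ is negligible.
\end{lemma}

\begin{proof}
Regularity follows from Lemma~\ref{lem:lower}. By Lemma~\ref{lem:pull} and (F1), with probability at least $1-e^{-L}$,
\[
z_k=\tau_k\|\zeta_k\|\le\sqrt{AL}\,\big(\sqrt{m+A/12}+\sqrt{2L}\big)\le2\sqrt A\,L .
\]
Lemma~\ref{lem:cond}(a) then gives $\tau_k'^2\le(4\sqrt A+3)L\le AL$ with probability at least $1-2e^{-L}$. Take a union bound over $k$.
\end{proof}

\subsection{Entropy Contraction and the Proof of Theorem~\ref{thm:mix}(b)}

If $\cR$ is empty, the sampler produces exact draws, so assume that it is not. Let $\bar\pi$ be the law of $(u,\tau_\cR)$ conditioned on $\tau_\cR\in\Omega$. We use the coordinates
\[
t_k=\log\tau_k,\qquad s_k=L\tau_k^{1/L},\qquad k\in\cR .
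\]
On $\Omega$ we have $ds_k/dt_k=\tau_k^{1/L}\in[e^{-1},e]$. Each $\psi_k$ is a convex function of $s_k$ and each $M_k$ is positive semidefinite. So $\Omega$ is a compact convex set in the coordinates $s$. Write $\bar\pi_u$ and $\bar\pi_s$ for the marginals of $\bar\pi$, and note that $\bar\pi(u\mid s)=\pi(u\mid s)$.

\begin{lemma}\label{lem:convex}
On $\Omega$, $\bar\pi_s$ has a density proportional to $e^{-W}$, with $\nabla_s^2W\succeq(2e^2L)^{-1}I$.
\end{lemma}

\begin{proof}
Let $Z(\tau_\cR)$ be the integral over $u$ of the right side of \eqref{post}, with $z_k$ replaced by $z_k^2/(2\tau_k^2)$ for $k\in\cR$. Including the Jacobian,
\[
W=\sum_{k\in\cR}\big\{\tau_k^2/2-(1-1/L)t_k\big\}-\log Z .
\]
Take moments given $\tau_\cR$. Put $v_k=\E\|\zeta_k\|^2$, and let $\Gamma$ be the covariance matrix of $(\|\zeta_k\|^2)_{k\in\cR}$. Differentiating under the integral gives $\nabla_t\log Z=v$ and $\nabla_t^2\log Z=\Gamma-2\diag(v)$. With $D=\diag(\tau_k^{1/L})$, the chain rule gives
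\begin{equation}\label{hess}
\begin{split}
D(\nabla_s^2W)D&=\nabla_t^2W-\tfrac1L\diag(\nabla_tW)\\
&=\diag\Big\{\big(2-\tfrac1L\big)\tau_k^2+\big(2+\tfrac1L\big)v_k+\tfrac1L\big(1-\tfrac1L\big)\Big\}-\Gamma .
\end{split}
\end{equation}

For real numbers $b_k$, write $\sum_kb_k\|\zeta_k\|^2$ as a constant plus $f_1+f_2$, where
\[
f_1=\sum_kb_k\|\zeta_k-\E\zeta_k\|^2,\qquad f_2=2\sum_kb_k(\E\zeta_k)^T\zeta_k .
\]
Since $\E\nabla f_1=0$, (F1) gives $\Var f_1\le2\sum_kb_k^2v_k$. It also gives $\Var f_2\le4\sum_kb_k^2\|\E\zeta_k\|^2$. By Lemma~\ref{lem:pull},
\[
b^T\Gamma b\le\big(1+\tfrac1{2L}\big)\Var f_1+(1+2L)\Var f_2\le\sum_kb_k^2\Big\{\big(2+\tfrac1L\big)v_k+\tau_k^2\Big\}.
\]
Hence \eqref{hess} is at least $I/(2L)$. The lemma follows because $D\preceq eI$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $u\sim\mu$, and let $\nu$ be the law of $s$ drawn from $\bar\pi(s\mid u)$. Then
\[
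\KL(\nu\|\bar\pi_s)\le(1-c/L)\,\KL(\mu\|\bar\pi_u).
\]
\end{lemma}

\begin{proof}
By truncation and lower semicontinuity of relative entropy, we may assume that $f=d\mu/d\bar\pi_u$ is bounded. Then $\varphi(s)=d\nu/d\bar\pi_s=\int f(u)\pi(du\mid s)$ is smooth and positive on $\Omega$. Let $\mu_s(du)=f(u)\pi(du\mid s)/\varphi(s)$ and $\Delta(s)=\KL(\mu_s\|\pi(\cdot\mid s))$. The chain rule for relative entropy gives
\begin{equation}\label{chain}
\KL(\mu\|\bar\pi_u)=\KL(\nu\|\bar\pi_s)+\E_\nu\Delta .
\end{equation}

Apply (F3) with $\lambda=(2e^2L)^{-1}$. We have $\KL(\nu_\delta\|\bar\pi_s)\ge\int\log\varphi\,d\nu_\delta$, with equality at $\delta=0$. Letting $\delta\downarrow0$ yields
\begin{equation}\label{tangent}
\KL(\nu\|\bar\pi_s)\le\E_\nu\Big\{\nabla\log\varphi(s)^T(s-T(s))-\frac\lambda2\|s-T(s)\|^2\Big\}.
\end{equation}

Fix $s$, and put $b_k=\tau_k^{-1/L}(s_k-T_k(s))$. Then $|b_k|\le e|s_k-T_k(s)|$. Also $b_k\le L$, because $T_k(s)>0$. Let $\zeta$ and $\zeta'$ be the vectors of standardized terms under $\pi(\cdot\mid s)$ and $\mu_s$. By (F1) and the data processing inequality, they can be coupled so that $\E\|\zeta'-\zeta\|^2\le2\Delta(s)$. Since $\partial_{t_k}\log\pi(u\mid s)=\|\zeta_k\|^2-v_k$,
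\begin{align*}
\nabla\log\varphi(s)^T(s-T(s))
&=\sum_kb_k\big(\E\|\zeta_k'\|^2-\E\|\zeta_k\|^2\big)\\
&=\E\sum_kb_k\big\{2\zeta_k^T(\zeta_k'-\zeta_k)+\|\zeta_k'-\zeta_k\|^2\big\}\\
&\le2\Big(\sum_kb_k^2v_k\Big)^{1/2}\sqrt{2\Delta(s)}+2L\Delta(s).
\end{align*}
By Lemma~\ref{lem:pull}, $v_k\le C$. The last line is therefore at most
\[
C\|s-T(s)\|\sqrt{\Delta(s)}+2L\Delta(s)\le\frac\lambda2\|s-T(s)\|^2+CL\Delta(s).
\]
So \eqref{tangent} gives $\KL(\nu\|\bar\pi_s)\le CL\,\E_\nu\Delta$, and \eqref{chain} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}(b)]
The first draw of $\tau_\cR$ lies in $\Omega$ except with negligible probability. For a start with $\max_j|\theta_j|\le1$ this follows from Lemmas~\ref{lem:cond}(a) and~\ref{lem:lower}. For a start with density at most $2$ it follows from \eqref{mass}. Condition on this first draw, $\tau^1\in\Omega$.

Run the two-block Gibbs sampler for $\bar\pi$ from $\tau^1$, and couple it with the sandwich sampler. The two chains use the same draws until the sandwich sampler produces $\tau_\cR\notin\Omega$, at which point the restricted chain redraws from $\bar\pi(\tau_\cR\mid u)$. By Lemma~\ref{lem:stay}, the probability that they separate within $CL^2$ iterations is negligible.

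The first $u$ has law $\pi(\cdot\mid\tau^1)$. For $\tau\in\Omega$, the sum of the two relative entropies between $\pi(\cdot\mid\tau^1)$ and $\pi(\cdot\mid\tau)$ is
\[
\frac12\sum_{k\in\cR}\big\{\tau_k^{-2}-(\tau_k^1)^{-2}\big\}\big\{\E(z_k^2\mid\tau^1)-\E(z_k^2\mid\tau)\big\}\le CpLe^{2L},
\]
by Lemma~\ref{lem:pull}. By convexity the same bound holds for $\KL(\pi(\cdot\mid\tau^1)\|\bar\pi_u)$. By Lemma~\ref{lem:entropy} and data processing, each further iteration of the restricted chain multiplies the relative entropy by at most $1-c/L$. After $CL^2$ iterations it is at most $e^{-L}$.

Pinsker's inequality, the coupling and \eqref{mass} now show that the sandwich sampler is at negligible total variation distance from $\pi$. This distance cannot increase at later iterations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

Rescaling $\rho$, we may assume that $2\xi+\|Y\|^2=1$. The algorithm finds the core and simulates $CL^2$ iterations of the sandwich sampler from $\theta=0$. If it exceeds its budget of operations, it returns an arbitrary point. This will happen with negligible probability.

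\medskip\noindent\textbf{Finding the core.}
Given $w$, apply (F6) to $X\diag(w)^{1/2}$ with $\delta=1/(2L)$. Then estimate every $x_j^T\hat K^{-1}x_j$ by a Gaussian Johnson--Lindenstrauss projection onto $O(L^3)$ dimensions, multiplying the projection by an inverse Cholesky factor of $\hat K$ before applying it to $X$. Except with negligible probability, this gives all the $\ell_j(w)$ within a factor $e^{1/L}$. It costs $O(npL^3)+\mathrm{poly}(n,L)$ operations.

Iterate \eqref{fixed} with these estimates, starting from $w=(1,\dots,1)$. By \eqref{weights} the initial distance to $w^*$ is at most $L$. Each step multiplies it by at most $1-1/L$ and adds at most $1/L$. After $\lceil L\log(10L)\rceil$ steps it is at most $1.1$. One more round gives estimates $\hat\ell_j$ within a factor $4$ of $\ell_j$, and $\cH=\{j:\hat\ell_j>4\eta\}$ satisfies \eqref{heavy}. The total cost is $O(npL^5)+\mathrm{poly}(n,L)$.

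\medskip\noindent\textbf{Reduction to the core.}
Drawing $\tau_\cR$ given $u$ takes $O(p)$ operations, since each $\tau_k^{-2}$ is inverse Gaussian ($\tau_k$ is half-normal if $z_k=0$). It remains to draw $u$ given $\tau_\cR$, and we may assume that $\tau_\cR\in\Omega$.

Let $U$ be the complement of $S$, and let $Q'=\sum_{k\in\cR}\tau_k^{-2}B_k^TB_k$. This matrix is tridiagonal, $\|Q'\|\le Ce^{2L}$, and $Q'_{UU}\succeq I/(AL)$. Factor $Q'_{UU}=\Lambda^T\Lambda$ with $\Lambda$ bidiagonal, and substitute
\[
\theta_U=-(Q'_{UU})^{-1}Q'_{US}\theta_S+\Lambda^{-1}\omega .
\]
Then $\theta^TQ'\theta=\theta_S^T\tilde Q\theta_S+\|\omega\|^2$ and $X\theta=\tilde X\theta_S+G\omega$. Here $\tilde Q\succeq0$ is the Schur complement, $\tilde X=X_S-X_U(Q'_{UU})^{-1}Q'_{US}$ and $G=X_U\Lambda^{-1}$. Elimination along the path computes these matrices in $O(np+|S|^2)$ operations, and their norms are at most $e^{CL}$.

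Put $K_U=I+GG^T$ and $y=\rho Y-\tilde X\theta_S$. Integrating out $\omega$, the density of $(\theta_S,\rho)$ is proportional to
\begin{equation}\label{corelaw}
\rho^{N-1}\exp\Big\{-\xi\rho^2-\tfrac12\theta_S^T\tilde Q\theta_S-\tfrac12y^TK_U^{-1}y-\sum_{k\in\cC}z_k\Big\}.
\end{equation}
As in Bhattacharya et al.\ (2016), a draw of $\omega$ given $(\theta_S,\rho)$ is
\begin{equation}\label{gauss}
\omega=\omega_0+G^TK_U^{-1}(y-G\omega_0-\omega_1),
\end{equation}
with independent standard normal vectors $\omega_0$ and $\omega_1$. Forming $K_U$ directly would cost of order $n^2p$ operations, so we avoid it.

\medskip\noindent\textbf{Sampling the core.}
Use (F6) with $\delta=1/(N+|S|)$ to find $\hat K$ with $K_U\preceq\hat K\preceq e^\delta K_U$. Propose from \eqref{corelaw} with $\hat K$ in place of $K_U$, and accept with probability $\exp\{-\frac12y^T(K_U^{-1}-\hat K^{-1})y\}$. This is a rejection sampler for \eqref{corelaw}.

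Each subtracted term in the exponent is nonnegative and homogeneous of degree one or two. So the exponential factor of the target at $(\theta_S,\rho)$ is at least that of the proposal at $e^{\delta/2}(\theta_S,\rho)$. A change of variables shows that the acceptance rate is at least $e^{-\delta(N+|S|)/2}=e^{-1/2}$. Hence $O(L)$ proposals suffice, except with negligible probability.

The proposal is log-concave, and its potential $V$ can be evaluated in $\mathrm{poly}(n,|S|)$ operations. We have
\[
\sum_{k\in\cC}z_k\ge\|\theta_S\|,\qquad \rho\le(2\xi\rho^2+\|y\|^2)^{1/2}+\|\tilde X\|\,\|\theta_S\| ,\qquad I\preceq\hat K\preceq e^{CL}I .
\]
It follows that $V\ge e^{-CL}\|(\theta_S,\rho)\|-CNL$. Also $V\le e^{CL}$ on the ball of radius $1/2$ about $(0,1)$. Thus (F7) applies with $\log R\le CL$, and a proposal accurate to $e^{-L}$ costs $\mathrm{poly}(N,|S|,L)$ operations. The same bounds show that $\|y\|\le e^{CL}$ except with negligible probability.

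\medskip\noindent\textbf{Linear systems.}
In the acceptance probability and in \eqref{gauss}, replace $K_U^{-1}$ by
\[
P_b=\sum_{i=0}^{b-1}(I-\hat K^{-1}K_U)^i\hat K^{-1}.
\]
Since $e^{-1}\hat K\preceq K_U\preceq\hat K$ and $K_U\succeq I$, we have $\|P_b-K_U^{-1}\|\le(2/3)^b$. Applying $P_b$ to a vector takes $O(b(np+n^2))$ operations.

Take $b$ to be a large constant multiple of $L$. The acceptance probabilities, capped at one, then change by a negligible amount. The vector in \eqref{gauss} remains Gaussian, and its mean and covariance change by at most $e^{CL}(2/3)^b$. Its exact covariance is $(I+G^TG)^{-1}\succeq e^{-CL}I$, so its law also changes negligibly in total variation.

One iteration is therefore simulated with negligible error in $CnpL^2+\mathrm{poly}(N,|S|,L)$ operations. Sum the costs and errors over $CL^2$ iterations, and add the negligible error from the proof of Theorem~\ref{thm:mix}(b). With Theorem~\ref{thm:mix}(a), this proves Theorem~\ref{thm:time}.\qed

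\subsection{Proofs of the Lower Bounds}

\begin{lemma}\label{lem:slow}
Let $(u_t)$ be a stationary reversible chain with invariant law $\pi$. Suppose $f(u_0)$ has finite variance and a density bounded by $D$, and $\E\{f(u_1)-f(u_0)\}^2\le v$. Start the chain from $\pi$ conditioned on $f$ being at most its median. Then its total variation distance from $\pi$ is at least $1/4$ for all $t\le(4096D^2v)^{-1}$.
\end{lemma}

\begin{proof}
The spectral theorem and the inequality $1-x^t\le t(1-x)$ on $[-1,1]$ give $\E\{f(u_t)-f(u_0)\}^2\le tv$ in stationarity. From the stated start, the probability that $f(u_t)$ exceeds the median is thus at most $2(D\delta+tv/\delta^2)$ for any $\delta>0$. With $\delta=1/(16D)$ this is at most $1/4$, whereas under $\pi$ the probability is $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose a predictor outside $S$ and let $Y$ be its column. There are $b=p/n$ copies of this column. Label their coefficients $\theta_1,\dots,\theta_b$, with $\theta_1$ the chosen one, and put $y=\rho-\sum_{l\le b}\theta_l$. The posterior of $(\theta_1,\dots,\theta_b,\rho)$ is proportional to $\rho^{n-1}\exp(-y^2/2-\sum_{l\le b}|\theta_l|)$.

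Let $M=\E|\theta_1|$. Integration by parts in the radial direction gives $n+b=\E y^2+bM$. Integration by parts in $\theta_1$ gives $\E y^2=1+\E\{y\,\mathrm{sign}(\theta_1)\}$, so $\E y^2\le3$. As $3\le b\le n$, we get $M\ge n/b\ge1$.

Given $\theta_1+\theta_2=a$, the density of $\theta_1$ is proportional to $\exp(-|\theta_1|-|a-\theta_1|)$. Its maximum is $1/(|a|+1)$, so its variance is at least $(|a|+1)^2/12$. The conditional mean of $|\theta_1|+|\theta_2|$ is $|a|+1/(|a|+1)\le|a|+1$. Hence $\Var\,\theta_1\ge(2M)^2/12$.

By (F1), the stationary mean squared jump of $\theta_1$ is $2\E\Var(\theta_1\mid\tau_\cR)\le2\E\tau_1^2\le4M$. The marginal of $\theta_1$ is log-concave, so its density is at most $(\Var\,\theta_1)^{-1/2}$. Lemma~\ref{lem:slow} applies with $D^2v\le12/M\le12p/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hmc}]
Work in stationarity. Unprimed and primed quantities refer to the states just after the momentum is drawn and just after the move, and $\|\cdot\|_2$ is the $L^2$ norm.

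Let $\iota$ and $\iota'$ be minus the logarithms of the normalized weights of the two points within the selected set. They are nonnegative, and $H'-H=\iota'-\iota$. Each exceeds $\log J+t$ with probability at most $e^{-t}$, so each has $L^2$ norm at most $\log J+\sqrt2$. Hence $\|H'-H\|_2\le\sqrt2(\log J+\sqrt2)\le2\log J+2$. For exact dynamics $H'=H$.

The map $(\beta,\log\sigma)\mapsto(\theta,\rho)$ has Jacobian proportional to $\sigma^{-d}$. Up to a constant, therefore,
\[
H=H_0+d\log\sigma ,
\]
where $H_0$ is minus the log density of $\theta$, $\rho$ and the momentum. By \eqref{post} that density is log-concave on $\mathbb{R}^{2d}$, so (F5) gives $\|H_0'-H_0\|_2\le2\sqrt{2d}$. It follows that
\begin{equation}\label{jump}
\E(\log\sigma'-\log\sigma)^2\le\big(\sqrt{8d}+2\log J+2\big)^2/d^2 .
\end{equation}

By Lemma~\ref{lem:cond}(b), the posterior of $\log\sigma$ is a mixture of translates of the law of $-\frac12\log\chi^2_N$. The trigamma function exceeds $2/N$ at $N/2$, so $\Var\log\sigma\ge1/(2N)$. One minus the lag-one autocorrelation is the left side of \eqref{jump} divided by $2\Var\log\sigma$, which proves the first claim. By Stirling's bound, the density of the mixture is at most $\sqrt{N/\pi}$. The second claim follows from \eqref{jump} and Lemma~\ref{lem:slow}.
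\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Barthe, F. and Klartag, B. (2019). Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.

Betancourt, M. and Girolami, M. (2013). Hamiltonian Monte Carlo for hierarchical models. arXiv:1312.0906.

Bhattacharya, A., Chakraborty, A. and Mallick, B. K. (2016). Fast sampling with Gaussian scale mixture priors in high-dimensional regression. \emph{Biometrika} \textbf{103} 985--991.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik} \textbf{12} 239--252.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis} \textbf{22} 366--389.

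Caracciolo, S., Pelissetto, A. and Sokal, A. D. (1994). A general limitation on Monte Carlo algorithms of the Metropolis type. \emph{Physical Review Letters} \textbf{72} 179--182.

Chin, A., Ding, X. and Nishimura, A. (2026). Spectral collapsed Gibbs sampler for Bayesian sparse regression. arXiv:2605.05528.

Clarkson, K. L. and Woodruff, D. P. (2017). Low-rank approximation and regression in input sparsity time. \emph{Journal of the ACM} \textbf{63}, article 54.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. In \emph{Innovations in Theoretical Computer Science}.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. In \emph{ACM Symposium on Theory of Computing}.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{Journal of Functional Analysis} \textbf{214} 410--427.

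Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

Durmus, A., Gruffaz, S., Kailas, M., Saksman, E. and Vihola, M. (2023). On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460.

Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Gaussian mixtures: entropy and geometric inequalities. \emph{The Annals of Probability} \textbf{46} 2908--2945.

Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}. Birkh\"auser, 45--60.

Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. \emph{The Annals of Statistics} \textbf{36} 532--554.

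Jin, R. and Tan, A. (2019). Fast Markov chain Monte Carlo for high dimensional Bayesian regression models with shrinkage priors. arXiv:1903.06964.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

Kyung, M., Gill, J., Ghosh, M. and Casella, G. (2010). Penalized regression, standard errors, and Bayesian lassos. \emph{Bayesian Analysis} \textbf{5} 369--411.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. In \emph{Conference on Learning Theory}.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} \textbf{81} 27--40.

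Liu, S. and Tong, X. T. (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.

Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{IEEE Symposium on Foundations of Computer Science}, 57--68.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} \textbf{30} 307--358.

McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Advances in Mathematics} \textbf{128} 153--179.

Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis} \textbf{173} 361--400.

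Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2019). Uncertainty quantification for modern high-dimensional regression via scalable Bayesian methods. \emph{Journal of Computational and Graphical Statistics} \textbf{28} 174--184.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} \textbf{12} 389--434.

Xu, X. and Ghosh, M. (2015). Bayesian variable selection and estimation for group lasso. \emph{Bayesian Analysis} \textbf{10} 909--936.

\endgroup
\end{document}
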